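# A Short Regret Proof for Thompson Sampling with Underdamped Langevin Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Deng, Moya and Lin (2024) state that Thompson sampling has logarithmic regret when each posterior update uses $\tilde O(\sqrt d)$ steps of underdamped Langevin Monte Carlo. We give a short, self-contained proof of their bound. One moment recursion keeps the discrete chain near the true parameter, and a waiting-time argument turns this into a regret bound. No posterior contraction, Wasserstein convergence or discretization error is needed. The proof drops two assumptions, saves a factor $d$, and allows a dimension-free number of steps. With stochastic gradients we attain the stated orders of step size, step count and batch size, but with a corrected schedule and warm start. An example shows that the original choices fail.

## 1 INTRODUCTION

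Thompson sampling (TS) plays a multi-armed bandit by drawing a parameter for each arm from its posterior and choosing the arm whose draw looks best. When exact draws are unavailable, a Markov chain can supply approximate ones. Mazumdar et al. (2020) analyzed the overdamped Langevin chain in this role, and Zheng et al. (2024) analyzed underdamped Langevin Monte Carlo (ULMC).

The main result of Zheng et al. is their Theorem 5, a logarithmic regret bound for step size $\tilde O(1/\sqrt d)$, step count $\tilde O(\sqrt d)$ and batch size $\tilde O(\kappa^2)$. Their argument first shows that the posterior concentrates, using Itô calculus. It then compares the chain with the posterior through contraction of the diffusion, a kinetic energy bound and a discretization estimate.

The algorithm, however, explores by adding Gaussian noise to the last iterate. That iterate need only be a good estimate of the true parameter, and this can be checked directly.

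**Our Contribution**

We prove the regret bound with the original exploration parameter. The proof rests on two elementary observations:

1. Densities integrate to one, so smoothness of the log-likelihood already makes the score sub-Gaussian.
2. In the coordinates $(2x+v,v)$, expanding two squares gives a drift inequality for one ULMC step, for every step size up to $1/8$.

Full and stochastic gradients are treated together. Section 4.1 records how we read the original algorithm, and Section 5 explains the correction needed for stochastic gradients.

## 2 RELATED WORKS

**Thompson Sampling** with Langevin chains was analyzed through posterior approximation by Mazumdar et al. (2020), Karbasi et al. (2023) and Zheng et al. (2024). The closest work in method is Wang et al. (2025). They simplify the analysis by changing the algorithm to a stochastic approximation scheme with steps of order $1/n$. They bound its distance to the true parameter and deduce regret from that bound. We follow the same plan, and use steps of the same order for minibatches. Their update has no momentum, no prior term and no reuse of rewards, so their result does not cover ULMC. They also keep the two assumptions that we remove. Our count of suboptimal pulls follows Agrawal and Goyal (2012), with the truncation at the horizon used by Kveton et al. (2019).

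**Langevin Monte Carlo** in the form studied here is due to Cheng et al. (2018). So is our quadratic form, which Zheng et al. apply to the diffusion. Direct contraction estimates for the discrete chain appear in Leimkuhler et al. (2023) and Kim et al. (2025). Altschuler and Talwar (2022) prove concentration for the overdamped chain without using the diffusion. The score bound adapts an argument known for gradients of smooth log-densities (Negrea, 2022). Lemma 3(b) is the uniform smoothness inequality for $L^p$; see Huang et al. (2020), and Durmus et al. (2021) for its use in stochastic approximation. Brosse et al. (2018) showed that minibatch noise can overwhelm the posterior, which is the effect behind our counterexample.

## 3 PROBLEM SETTING

There are $K$ arms and $N\ge2$ rounds. Arm $a$ gives i.i.d. rewards with density $\mathtt P_a(\cdot|x_{a,*})$, independently of the other arms, where $x_{a,*}\in\mathbb R^d$ is unknown. Its mean reward is $\bar{\mathcal R}_a=\langle\alpha_a,x_{a,*}\rangle$ for a known vector $\alpha_a$ of Euclidean norm $\omega_a=|\alpha_a|$.

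Arm 1 is optimal, and $\Delta_a=\bar{\mathcal R}_1-\bar{\mathcal R}_a>0$ for $a>1$. Let $\mathcal L_a(t)$ count the pulls of arm $a$ in the first $t$ rounds. The expected regret is
$$\mathbb E[\mathfrak R(N)]=\sum_{a>1}\Delta_a\,\mathbb E[\mathcal L_a(N)].$$

Write $x_{a,n}$ for the position of arm $a$'s chain after its $n$th pull. The constants $L_a$ and $\rho_a$ are specified in Section 4.

> **Algorithm 1: Approximate TS.** Play each arm once. In each later round $t$:
> 1. For every arm $a$, with $n=\mathcal L_a(t-1)$, draw $\tilde x_{a,t}\sim\mathcal N\big(x_{a,n},(nL_a\rho_a)^{-1}\mathbf I\big)$.
> 2. Play an arm maximizing the index $\theta_{a,t}=\langle\alpha_a,\tilde x_{a,t}\rangle$.
>
> After every pull, update the played arm by Algorithm 2.

## 4 APPROXIMATE POSTERIOR ANALYSIS

We fix an arm and omit its subscript.

**Assumption 1 (likelihood).** For every $r$, the function $\ell(x;r)=-\log\mathtt P(r|x)$ is $m$-strongly convex in $x$, with $L$-Lipschitz gradient.

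**Assumption 2 (prior).** The function $g=-\log\pi$ is convex, with $L$-Lipschitz gradient.

Put $\kappa=L/m$ and $B=\max_x\pi(x)/\pi(x_*)$. The chain starts at a point $(x_0,v_0)$ with $v_0=0$ and $|x_0-x_*|^2\le d/m$.

These are Assumptions 4 and 3 of Zheng et al., written with the signs appropriate to log-concave densities. Their proof uses log-concavity of the prior in their Proposition 1, and this starting condition in their kinetic energy bounds. We do not need their Assumptions 2 and 5, which concern the dependence on $r$.

### 4.1 Discrete-Time Dynamics Analysis

Given rewards $\mathcal R_1,\dots,\mathcal R_n$, the potential is $U_n=g+\sum_{i\le n}\ell(\cdot\,;\mathcal R_i)$. The friction is $2$, and $u=1/((n+1)L)$.

> **Algorithm 2: ULMC, run $n$.** Start at $(x_{n-1},v_{n-1})$ and repeat $I_n$ times:
> 1. Draw a uniform subset $\mathcal S\subseteq\{1,\dots,n\}$ of size $\min(n,k)$, and set
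> $$\hat G=u\Big(\nabla g(x)+\frac n{|\mathcal S|}\sum_{i\in\mathcal S}\nabla\ell(x;\mathcal R_i)\Big).$$
> 2. With $\hat G$ frozen and a fresh Brownian motion $w$, solve exactly for time $h_n$:
> $$dx=v\,ds,\qquad dv=-2v\,ds-\hat G\,ds+2\sqrt u\,dw_s.\tag{1}$$
>
> Output the final state $(x_n,v_n)$.

Taking $k=\infty$ gives full gradients. We call the warm start above *plain*. The pseudocode of Zheng et al. uses a *resampled* warm start, in which run $n\ge2$ first adds independent $\mathcal N(0,((n-1)L\rho)^{-1}\mathbf I)$ noise to $x_{n-1}$. We treat both.

Two points of the original notation need interpretation. First, it uses $n$ for both rounds and pulls. As in its convergence proofs, we let $n\ge1$ count pulls and make one run per pull. Second, we read its "$u=1/L$" as in Cheng et al. (2018), where $u$ is the reciprocal of the smoothness constant of the potential being sampled. For $U_n$ that constant is $(n+1)L$.

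Call the parameters *admissible* if
$$\rho=\frac1{8\kappa\Omega},\quad \Omega\ge16\kappa d+256,\quad k\ge504\kappa\log N,\quad h_n\le\begin{cases}1/8,&n\le k,\\ 1/(8n),&n>k,\end{cases}$$
and
$$I_nh_n\ge\begin{cases}14\kappa/n&\text{(plain warm start)},\\ 7\kappa\log(2\Omega)&\text{(resampled warm start)}.\end{cases}$$

Zheng et al. take $\Omega=16\kappa^2d+256$ in their main text. In their appendix they take $\Omega=16dL^2/(m\nu)+256$, where $\nu\le L$ is the log-concavity constant of the rewards. Both values are allowed here.

**Concentration Analysis**

**Theorem 1.** *Under Assumptions 1 and 2, with admissible parameters, every $n\ge1$ and $1\le q\le6\log N$ satisfy*
$$\big(\mathbb E|x_n-x_*|^{2q}\big)^{1/q}\le\frac{7D}{mn},\qquad D=4\log B+(3\kappa+17)(d+q).$$

The expectation covers both the rewards and the sampler, so no conditioning on a good event is needed later. The proof is in Appendix B.2.

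## 5 REGRET ANALYSIS

**Theorem 2.** *Suppose every arm satisfies Assumptions 1 and 2 and has admissible parameters. Then, for an absolute constant $C$,*
$$\mathbb E[\mathfrak R(N)]\le\sum_{a>1}\left[\frac{C\omega_a^2}{m_a\Delta_a}\big(\log B_a+\Omega_a\log N\big)+\frac{C\omega_1^2\sqrt{B_1}}{m_1\Delta_a}\big(\log B_1+\Omega_1\big)+\Delta_a\right].$$

The proof is in Appendix B.3. Take $\Omega_a=16\kappa_a^2d+256\le272\kappa_a^2d$. Theorem 2 then implies, term by term, the bound of Zheng et al. (2024, Theorem 5):
$$\begin{aligned}\mathbb E[\mathfrak R(N)]\le\sum_{a>1}\Big[&\frac{\hat C_a}{\Delta_a}\big(d+\log B_a+d^2\kappa_a^2\log N\big)\\&+\frac{\hat C_1\sqrt{B_1}}{\Delta_a}\big(\log B_1+d\kappa_1^2\log N+d^2\kappa_1^2\big)+4\Delta_a\Big].\end{aligned}\tag{2}$$
Here $\hat C_a$ is an absolute multiple of $\omega_a^2/m_a$. Their constants absorb the same factor in the last display of their proof.

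For any $h\le1/8$, the following schedules are admissible.

| Gradients | Warm start | Step size $h_n$ | Steps per pull | Batch size $k$ |
|---|---|---|---|---|
| full | resampled | $h$ | $\lceil7\kappa\log(2\Omega)/h\rceil$ | $\infty$ |
| full | plain | $h$ | $\lceil14\kappa/h\rceil$ | $\infty$ |
| stochastic | plain | $h$ for $n\le k$, then $h/n$ | $\lceil14\kappa/h\rceil$ | $\lceil504\kappa\log N\rceil$ |

The choice $h=1/(8\sqrt d)$ gives the orders in the original statement: step size $\tilde O(1/\sqrt d)$, $\tilde O(\sqrt d)$ steps and, in the last row, batch size $\tilde O(\kappa^2)$. As in that statement, the step count suppresses $\kappa$. With $h=1/8$ and the plain warm start, $\lceil112\kappa\rceil$ steps suffice in every dimension.

The last row differs from the particular choices of Zheng et al. Their appendix uses a fixed $k$, steps $h_n\asymp n^{-1/2}$ and $I_n\approx2\kappa\log(16)/h_n$, together with the resampled warm start. It bounds the variance of the minibatch estimate of $\nabla U_n$ by a quantity of order $n/k$, whereas the true order is $n^2/k$. Those choices cannot be kept.

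**Proposition 1.** *There are two-armed Gaussian instances with $d=m=L=B=1$ and any gap $\Delta$, satisfying all assumptions of Zheng et al., on which Algorithm 1 with $\Omega=272$ behaves as follows.*

*(a) Let $k<\infty$, $h_n$ and $I_n$ be independent of $N$, with $h_n\le1/8$ for large $n$. Suppose either that $I_n=O(n)$ and $I_nh_n\ge5$, or that $I_n=O(1)$ and $\sum_nI_nh_n=\infty$. For $\Delta=1$ and either warm start, the regret is $N^{1-o(1)}$.*

*(b) Use the resampled warm start, with any $h_n\le1/8$ and with $k,I_n\le M=N^{o(1)}$. For large $N$ and a gap $\Delta\asymp N^{-1/30}$, the regret is at least $\sqrt N$, so (2) fails.*

Part (a) rules out the original schedule, and also our last row with a fixed batch size. Part (b) shows that a polylogarithmic gradient budget rules out the resampled warm start. The proof, in Appendix C, plays no part in Theorem 2.

## 6 CONCLUSIONS AND DISCUSSIONS

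The regret bound for TS with ULMC follows from stability of the discrete chain around the true parameter. The final Gaussian draw supplies the exploration, so accurate posterior sampling is never needed. This is why the $\sqrt d$ in the step count can be removed. We make no claim about how well the chain approximates the posterior at large step sizes, and we have not optimized constants.

---

# Supplementary Materials

## A PROOF OUTLINE

1. Bound the effect of one ULMC step on the moments of the state, and iterate (B.2).
2. Count suboptimal pulls using these moments (B.3).

The three elementary lemmas used along the way are proved in B.4.

## B ANALYSIS OF APPROXIMATE THOMPSON SAMPLING

### B.1 Notation

Write $\|\cdot\|_q$ for the $L^q$ norm of a real random variable. For a random vector $X$, put
$$[X]_q=\big\||X|^2\big\|_q=(\mathbb E|X|^{2q})^{1/q}.$$
Thus $[\cdot]_q^{1/2}$ is a norm. We omit $q$ when it is fixed. The letter $C$ denotes absolute constants.

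### B.2 Concentration Analysis

*Proof of Theorem 1.* Replacing $(x,v)$ by $\sqrt L\,(x-x_*,v)$, we may assume that $x_*=0$, $L=1$, $m=1/\kappa$ and $u=1/(n+1)$. Describe the state by $z=(2x+v,v)$, so that
$$2|x|^2\le|z|^2\le6|x|^2+4|v|^2.\tag{3}$$

**One step.** Consider a step of run $n$, and put $h=h_n$ and $\lambda=(1-e^{-2h})/2\le h$. Let $G=u\nabla U_n(x)$. By (1), $d(2x+v)=-\hat G\,ds+2\sqrt u\,dw_s$. The next state is therefore $z'=z^++Y+\xi$, where
$$\begin{aligned}z^+&=\big(2x+v-hG,\ e^{-2h}v-\lambda G\big),\\ Y&=\big(h(G-\hat G),\ \lambda(G-\hat G)\big),\\ \xi&=2\sqrt u\,\Big(w_h,\ \int_0^he^{-2(h-s)}dw_s\Big).\end{aligned}\tag{4}$$

Given all rewards and all earlier steps, $z^+$ is fixed and $Y$ has mean zero. The Gaussian vector $\xi$ is independent of both. Its covariance consists of $d$ blocks of size two, each of trace at most $8uh$. Lemma 3(b,c) gives
$$[z']\le[z^+]+2q[Y]+16hu(d+q).\tag{5}$$

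We first bound $[z^+]$. Let $s_i=\nabla\ell(0;\mathcal R_i)$, and let $\bar s$ be the mean of $s_1,\dots,s_n$. Strong convexity and the definition of $B$ give, for every $y$,
$$U_n(0)-U_n(y)\le\log B-n\langle\bar s,y\rangle-\frac n{2\kappa}|y|^2\le\log B+\frac{\kappa n}2|\bar s|^2.$$
The function $uU_n$ is $1/(2\kappa)$-strongly convex with 1-Lipschitz gradient. Hence
$$\begin{aligned}[z^+]&\overset{(i)}\le\Big(1-\frac h{6\kappa}\Big)[z]+hu\big(4\log B+2\kappa n[\bar s]\big)\\&\overset{(ii)}\le\Big(1-\frac h{6\kappa}\Big)[z]+hu\big(4\log B+3\kappa(d+q)\big),\end{aligned}\tag{6}$$
where $(i)$ is Lemma 2 with Minkowski's inequality, and $(ii)$ is Lemma 1.

We next bound $[Y]$, which is zero unless $n>k$. In that case let $\bar s_{\mathcal S}$ be the mean of $s_i$ over the batch. Smoothness gives $|G-\hat G|\le2|x|+|\bar s|+|\bar s_{\mathcal S}|$. The batch is independent of the rewards, so Lemma 1 applies to both means. With (3), this yields
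$$[G-\hat G]\le4[z]+\frac{12(d+q)}k.$$
Since $|Y|^2\le2h^2|G-\hat G|^2$, $h\le1/(8n)$ and $n>k\ge84\kappa q$, we obtain
$$2q[Y]\le16qh^2\Big([z]+\frac{3(d+q)}k\Big)\le\frac h{42\kappa}[z]+hu(d+q).\tag{7}$$

Put $H=7\kappa D$. Combining (5)–(7) gives the recursion
$$[z']\le\Big(1-\frac h{7\kappa}\Big)[z]+\frac h{7\kappa}\cdot\frac H{n+1}.$$

**Iteration.** Over the whole of run $n$,
$$[z_n]\le\eta\,[z_{\rm start}]+(1-\eta)\frac H{n+1},\qquad\eta=\Big(1-\frac{h_n}{7\kappa}\Big)^{I_n}.\tag{8}$$
We show by induction that $[z_n]\le2H/(n+1)$. For $n=0$ we have $|z_0|^2\le4\kappa d\le2H$.

With the plain warm start, $[z_{\rm start}]\le2H/n$ and $\eta\le e^{-2/n}\le n/(n+2)$. Then (8) gives
$$[z_n]\le\frac H{n+1}+\eta\,\frac{(n+2)H}{n(n+1)}\le\frac{2H}{n+1}.$$

With the resampled warm start, run 1 is handled in the same way. For $n\ge2$, resampling adds Gaussian noise of variance $32\kappa\Omega/(n-1)$ to $d$ coordinates of $z$. Lemma 3(c) and $H\ge140\kappa(d+q)$ give
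$$[z_{\rm start}]\le\frac{2H}n+\frac{\Omega H}{2(n-1)}\le\frac{2\Omega H}{n+1}.$$
Here $\eta\le1/(2\Omega)$, so (8) again closes the induction.

By (3), $[x_n]\le H/n$. Undoing the rescaling divides this bound by $L$. ∎

### B.3 Regret Analysis of Approximate Thompson Sampling

*Proof of Theorem 2.* Generate all rewards and all runs of Algorithm 2 in advance. This defines $x_{a,n}$ for every $a$ and $n$. When $\mathcal L_a(t-1)=n$, the index of arm $a$ is
$$\theta_{a,t}=\langle\alpha_a,x_{a,n}\rangle+\frac{\sigma_a}{\sqrt n}Z_{a,t},\qquad\sigma_a^2=\frac{8\Omega_a\omega_a^2}{m_a},$$
where the $Z_{a,t}$ are i.i.d. standard normal variables, independent of the chains.

Define $W_{a,n}=\sqrt{nL_a\rho_a}\,|x_{a,n}-x_{a,*}|$, so that
$$|\langle\alpha_a,x_{a,n}\rangle-\bar{\mathcal R}_a|\le\sigma_aW_{a,n}/\sqrt n.$$
Theorem 1 and $8\Omega_a\ge128\kappa_ad+2048$ give, for $1\le q\le6\log N$,
$$[W_{a,n}]_q\le\frac{28\log B_a+(21\kappa_a+119)(d+q)}{8\Omega_a}\le\beta_a+\frac q6,\qquad\beta_a=2+\frac{4\log B_a}{\Omega_a}.\tag{9}$$
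This range includes $q=4$, because $N\ge2$.

Fix $a>1$, and put $\varepsilon=\Delta_a/2$ and $\tau=\bar{\mathcal R}_1-\varepsilon$. We will use the following consequence of Markov's inequality twice. If $\zeta_n\ge0$ and $[\zeta_n]_4\le A$ for all $n$, then
$$\sum_{n\ge1}\mathbb P\big(\sigma\zeta_n\ge\varepsilon\sqrt n\big)^{1/2}\le\int_0^\infty\min\Big\{1,\Big(\frac{\sigma^2A}{\varepsilon^2s}\Big)^2\Big\}\,ds=\frac{2\sigma^2A}{\varepsilon^2}.\tag{10}$$
After the first pull of arm $a$, we split its pulls according to its index.

**Pulls with $\theta_{a,t}>\tau$.** Let $Z^*=\max_{t\le N}|Z_{a,t}|$. For each $n$, at most one such pull has $\mathcal L_a(t-1)=n$, and it requires $\sigma_a(W_{a,n}+Z^*)\ge\varepsilon\sqrt n$. Since $\mathbb Ee^{(Z^*)^2/4}\le\sqrt2N$, Lemma 3(a) gives $[Z^*]_4\le C\log N$. By (9) and (10), the expected number of these pulls is at most
$$C\sigma_a^2(\beta_a+\log N)/\varepsilon^2.\tag{11}$$

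**Pulls with $\theta_{a,t}\le\tau$.** Condition on the chains and fix $n$. Call a round $t>K$ a *trial* if $\mathcal L_1(t-1)=n$ and every arm other than arm 1 has index at most $\tau$. The trial *succeeds* if $\theta_{1,t}>\tau$. Every pull now being counted is a failed trial for some $n$.

Whether round $t$ is a trial is determined before $Z_{1,t}$ is revealed. Each trial therefore succeeds with the same conditional probability $p_n$. A success pulls arm 1 and ends the trials for this $n$. So the conditional expected number of failures is at most
$$\sum_{j=1}^N(1-p_n)^j\le(1-p_n)\min(N,1/p_n).\tag{12}$$

We bound the two factors in $L^2$. Write $W=W_{1,n}$, and let $Z$ be an independent standard normal variable. For the first factor,
$$\mathbb E(1-p_n)^2\le\mathbb E(1-p_n)\le\mathbb P\big(\sigma_1(W+|Z|)\ge\varepsilon\sqrt n\big).$$

For the second, a trial succeeds whenever $Z_{1,t}\ge W$. Using $(W+s)^2/2\le W^2+s^2$, we get
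$$p_n\ge\frac1{\sqrt{2\pi}}\int_0^\infty e^{-(W+s)^2/2}ds\ge\frac13e^{-W^2}.$$
Thus $\min(N,1/p_n)\le3e^T$, where $T=\min(W^2,\log N)$. We have $\|T\|_q\le\beta_1+q/6$ for every $q\ge1$: use (9) when $q\le6\log N$, and $T\le\log N$ otherwise. Consequently,
$$\mathbb Ee^{2T}\le1+\sum_{q\ge1}\frac{(2\beta_1+q/3)^q}{q!}\overset{(i)}\le e^{6\beta_1}\sum_{q\ge0}\Big(\frac e3\Big)^q\overset{(ii)}\le CB_1,$$
where $(i)$ uses $(1+6\beta_1/q)^q\le e^{6\beta_1}$ and $q!\ge(q/e)^q$, and $(ii)$ uses $\Omega_1\ge24$.

Apply the Cauchy–Schwarz inequality to (12), and sum over $n$ using (9) and (10). The expected number of these pulls is at most
$$C\sqrt{B_1}\,\sigma_1^2\beta_1/\varepsilon^2.\tag{13}$$

Add (11), (13) and the initial pull, multiply by $\Delta_a$, and sum over $a>1$. Since every arm $b$ has $\sigma_b^2\beta_b=16(\omega_b^2/m_b)(\Omega_b+2\log B_b)$, this is the stated bound. ∎

### B.4 Supporting Proofs for Approximate Thompson Sampling

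We use the normalization $x_*=0$, $L=1$ from B.2, and take $q\ge1$.

**Lemma 1 (score).** *The mean $\bar s$ of $j$ independent copies of $s=\nabla\ell(0;\mathcal R)$ satisfies $[\bar s]_q\le\frac32(d+q)/j$.*

*Proof.* Smoothness gives $\ell(y;\mathcal R)\le\ell(0;\mathcal R)+\langle s,y\rangle+|y|^2/2$. Hence, for every $y$,
$$1=\int\mathtt P(r|y)\,dr\ge e^{-|y|^2/2}\,\mathbb Ee^{-\langle s,y\rangle}.$$
By independence, $\mathbb Ee^{\sqrt j\langle\bar s,y\rangle}\le e^{|y|^2/2}$. Averaging over $y\sim\mathcal N(0,\mathbf I/2)$ yields $\mathbb Ee^{j|\bar s|^2/4}\le2^{d/2}$. Lemma 3(a) then gives $j[\bar s]_q\le2d\log2+4q/e\le\frac32(d+q)$. ∎

**Lemma 2 (drift).** *Let $\kappa\ge1$, and let $\Psi$ be $1/(2\kappa)$-strongly convex with 1-Lipschitz gradient. Put $\Gamma=\Psi(0)-\min\Psi$. Define $z^+$ by (4), with $G=\nabla\Psi(x)$ and $0<h\le1/8$. Then*
$$|z^+|^2\le\Big(1-\frac h{6\kappa}\Big)|z|^2+4h\Gamma.$$

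*Proof.* Smoothness gives $\min\Psi\le\Psi(x-G)\le\Psi(x)-|G|^2/2$. Together with strong convexity, this yields
$$\langle x,G\rangle\ge\Psi(x)-\Psi(0)+\frac{|x|^2}{4\kappa}\ge\frac{|G|^2}2+\frac{|x|^2}{4\kappa}-\Gamma.\tag{14}$$
Expanding the two squares in $|z^+|^2$,
$$\begin{aligned}|z^+|^2-|z|^2&=-4h\langle x,G\rangle-2(h+\lambda e^{-2h})\langle v,G\rangle-(1-e^{-4h})|v|^2+(h^2+\lambda^2)|G|^2\\&\overset{(i)}\le h\Big(-4\langle x,G\rangle+4|v||G|-3|v|^2+\tfrac14|G|^2\Big)\\&\overset{(ii)}\le h\Big(4\Gamma-\frac{|x|^2}\kappa-\frac57|v|^2\Big)\overset{(iii)}\le h\Big(4\Gamma-\frac{|z|^2}{6\kappa}\Big).\end{aligned}$$
Here $(i)$ uses $\lambda\le h\le1/8$ and $1-e^{-4h}\ge4h-8h^2\ge3h$. Step $(ii)$ uses (14) and $4|v||G|\le\frac74|G|^2+\frac{16}7|v|^2$. Step $(iii)$ follows from (3). ∎

**Lemma 3 (standard moment inequalities).**

*(a) If $T\ge0$, then $\|T\|_q\le\log\mathbb Ee^T+q/e$.*

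*(b) If $\mathbb E[Y|X]=0$, then $[X+Y]_q\le[X]_q+(2q-1)[Y]_q$.*

*(c) If $\xi\sim\mathcal N(0,\Sigma)$ is independent of $X$, then $[X+\xi]_q\le[X]_q+\operatorname{tr}\Sigma+2q\|\Sigma\|_{\rm op}$.*

*Proof.* We may assume that the right-hand sides are finite. For (a), put $c=\log\mathbb Ee^T$, and use $T\le c+(T-c)_+$ and $s_+^q\le(q/e)^qe^s$.

The Hessian of $|y|^{2q}$ is $2q|y|^{2q-2}(\mathbf I+(2q-2)P_y)$, where $P_y$ is the orthogonal projection onto $y$. Fix $\delta>0$.

For (b), let $\phi(s)=\delta+\mathbb E|X+sY|^{2q}$. Then $\phi'(0)=0$, and Hölder's inequality gives $\phi''\le2q(2q-1)\phi^{1-1/q}[Y]_q$. Hence $(\phi^{1/q})''\le2(2q-1)[Y]_q$. Integrate twice over $[0,1]$ and let $\delta\to0$.

For (c), let $\phi(s)=\delta+\mathbb E|X+\sqrt s\,\xi|^{2q}$. Gaussian integration by parts and Hölder's inequality give $\phi'\le q(\operatorname{tr}\Sigma+2q\|\Sigma\|_{\rm op})\phi^{1-1/q}$. Integrate $(\phi^{1/q})'$ over $[0,1]$ and let $\delta\to0$. ∎

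## C LIMITS OF STOCHASTIC GRADIENT SCHEDULES

*Proof of Proposition 1.* Give each arm the likelihood $\mathcal N(x,1)$, the prior $\mathcal N(x_{a,*},1)$ and the starting point $x_{a,*}$. Take $(x_{1,*},\alpha_1)=(\Delta,1)$ and $(x_{2,*},\alpha_2)=(0,0)$, so that arm 2 always has index zero.

Put $X_n=x_{1,n}-\Delta$, and suppose that $n\Delta^2\ge2\sigma_1^2\log N$. Given $X_n\le-2\Delta$, a union bound shows that, with probability at least $1/2$, every index drawn from $x_{1,n}$ is negative. Arm 1 is then pulled at most $n$ times. Hence
$$\mathbb E[\mathfrak R(N)]\ge\tfrac12\Delta(N-n)\,\mathbb P(X_n\le-2\Delta).\tag{15}$$

Subtract $\Delta$ from the positions and rewards of arm 1. At a step $j$ belonging to run $i$, we have $\hat G=x-b_j$, where $b_j$ is $i/(i+1)$ times the batch mean. By linearity,
$$X_n=\sum_jc_jb_j+\chi.$$
The weights $c_j$ are deterministic, and $\chi$ is a centered Gaussian independent of rewards and batches. Given the batches, $X_n$ is thus a centered Gaussian. Call its variance $V$.

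(a) For large $n$, either hypothesis provides a final stretch of $O(n)$ minibatch steps, each of size at most $1/8$, of total duration at least 5. The sum of their weights is the final position of the noiseless chain with $G=x-1$, started from $(0,0)$. Lemma 2, applied to $x-1$, and (3) give $(1-\sum c_j)^2\le2e^{-5/6}$. So these weights sum to at least $0.06$.

Some set $\mathcal J$ of at most $\lceil n^{2/3}\rceil$ of these steps therefore has positive weights of total at least $cn^{-1/3}$, for a constant $c>0$. Fix the batches outside $\mathcal J$ and compare two patterns: all batches in $\mathcal J$ equal $\{1,\dots,k\}$, or all equal $\{2,\dots,k+1\}$. The coefficient of the first reward in $X_n$ differs between them by at least $cn^{-1/3}/(2k)$. One of the patterns thus has $\sqrt V\ge cn^{-1/3}/(4k)$.

Each pattern has probability at least $n^{-k|\mathcal J|}$, so
$$\mathbb P(X_n\le-2)\ge\exp\big(-O(n^{2/3}\log n)\big).$$
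Taking $n=\lceil2\sigma_1^2\log N\rceil$ in (15) proves (a).

(b) Take $n=\lceil N^{1/10}\rceil$, $\Delta=n^{-1/3}$ and $J=\lceil\sqrt n\rceil$. Let $C_i$ be the total weight of the steps in runs $i,\dots,n$. Adding 1 to the starting position of run $i$ and to all later $b_j$ adds 1 to $X_n$. The resampling noise before run $i$, whose variance is at least $1/n$, therefore has coefficient $1-C_i$.

If $C_i\le1/2$ for each of the last $J$ runs, this noise gives $\mathbb EV\ge J/(4n)$. Otherwise, at most $JM$ steps in those runs have total weight above $1/2$, so their squared weights sum to at least $1/(4JM)$. Given the rewards, the $b_j$ are independent, and for these steps and large $N$,
$$\mathbb E\operatorname{Var}(b_j\mid\text{rewards})=\Big(\frac i{i+1}\Big)^2\Big(\frac1k-\frac1i\Big)\ge\frac1{8M}.$$
In both cases $\mathbb EV=\mathbb EX_n^2\ge n^{-1/2-o(1)}$.

By Lemma 2, the linear part of a step does not increase $|z|$. Each of the at most $nM$ steps and $n$ resamplings thus contributes $O(1)$ to $\sqrt V$, so $V\le n^{2+o(1)}$ always. It follows that $\mathbb P(V\ge\mathbb EV/2)\ge n^{-3}$ for large $N$.

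On this event $\sqrt V/\Delta\to\infty$, so $\mathbb P(X_n\le-2\Delta)\ge n^{-3}/3$. By (15), the regret is at least $(N-n)n^{-10/3}/6\ge\sqrt N$ for large $N$. The right-hand side of (2) is only $O(N^{1/30}\log N)$. ∎
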